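# How far selection can go in approximating regression models: the case of a fixed non-sparse function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bunea (2008) proposed to select the smallest subset of a dictionary that approximates the regression function $f$ within a shrinking $L_2$ radius. We study this target when $f$ is fixed and not sparse, the dictionaries are nested, and the radius decreases at a regular polynomial rate. For any dictionary, any estimator and Gaussian errors, the scales $s$ for which the size of the target of $sf$ is estimated consistently form a set of Hausdorff dimension at most $1/2$. This bound is attained. We then consider bounded orthonormal dictionaries of sufficiently large polynomial size, with ordered coefficients of order $j^{-\alpha}$, $\alpha>1/2$, and an unknown, possibly heteroscedastic, error law. If the target has $k$ elements, the radius can be met with $d$ spare terms, for nondecreasing $1\le d=o(k)$, if and only if
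$$k^{\alpha+1}n^{-1/2}+k^{2\alpha}(\log n/n)^{1-1/(2\alpha)}=o(d).$$
Exact selection along a set of sample sizes of density one is possible if and only if the left side tends to zero, which forces $k=o((n/\log n)^{1/4})$. For $\alpha\le1$, necessity is proved for the trigonometric system.

## 1. Introduction

This paper examines whether consistent subset selection survives when the regression function has no finite expansion. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ has law $\nu$, $f(x)=E(Y|X=x)$ and $W=Y-f(X)$. A sequence $f_1,f_2,\dots$ in $L_2(\nu)$ is given. At sample size $n$ the dictionary consists of its first $M=\lfloor n^\gamma\rfloor$ elements, for some $\gamma>0$.

Bunea [4] replaced the classical target of selection, the set of non-zero coefficients, by the support of the sparsest approximation of $f$ in a shrinking ball. She gave conditions for the Lasso to recover it, with nonparametric regression as one of the intended applications. We answer three questions that this proposal raises when $f$ does not change with $n$.

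1. *Can the target be selected consistently?* With Gaussian errors and a non-sparse $f$, every method fails at almost every multiple of $f$, whatever the dictionary. For regularly decaying coefficients it fails at all but countably many multiples (Theorem 2.1).
2. *What can be done instead?* For bounded orthonormal dictionaries, polynomially decaying coefficients and a target that is not too large, one spare term restores consistency. No spare term is needed outside a set of sample sizes of density zero (Theorem 2.2).
3. *How large can the target be?* In the same setting, with the restrictions given in the abstract, we find the order of the number of spare terms required, including the logarithmic factor. This gives the critical size for exact selection (Theorem 2.3 and Corollary 2.4).

Earlier work can be sorted by two distinctions. The first concerns the target. Conditions for recovering the support of an exactly sparse vector, in several cases sharp, are given in [5], [15] and [17]. The nonparametric results of [9] concern the variables on which $f$ depends exactly. Carpentier and Verzelen [7] test whether the distance from a Gaussian mean to the $k$-sparse vectors is zero. Here that distance is positive for every $k$, and its square must be compared with a given level to within the square of a single coefficient. We know of no earlier matching bounds for this problem.

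The second distinction is between uniform and pointwise statements. A minimax lower bound may use a different function at each $n$, so it does not exclude consistency at every fixed $f$. Our lower bounds do. The decomposition used for Theorem 2.1 is familiar from pointwise testing [10], [11] and from Le Cam's work on superefficiency; see Vovk [16] for a countability result in that setting. The passage from a prior to a single unfavorable law follows [1].

Two other ideas are borrowed. The quantity $(\log n/n)^{1-1/(2\alpha)}$ is a known rate for quadratic functionals of sparse sequences [6], [8], a subject that goes back to [2]. We adapt the second moment method for such problems, as in [13], to bounded dictionaries and bounded responses. The effect of near ties on rankings and on top-$k$ selection is studied in other models in [12] and [18].

### 1.1. The target for a fixed function

Let $\|\cdot\|$ be the $L_2(\nu)$ norm. For a finite set $J$ define
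$$e(J)=\min_\lambda\Big\|f-\sum_{j\in J}\lambda_jf_j\Big\|^2 .$$
Given radii $\rho_n$, call $J$ *adequate* at sample size $n$ if $J\subseteq\{1,\dots,M\}$ and $e(J)\le\rho_n^2$. Let $k_n^*=k_n^*(f)$ be the least size of an adequate set, with $k_n^*=\infty$ if there is none. The target $I_n^*$ minimizes $e(J)$ among adequate sets of that size. In the notation of [4], $\rho_n^2=C_fr_{n,M}^2$.

**Condition (R).** We have $n\rho_n^2\to\infty$, and for some constants $0<c_*\le c^*$ and all large $n$,
$$c_*/n\le\log(\rho_{n-1}/\rho_n)\le c^*/n .$$

This covers constant multiples of $(\log n/n)^{1/2}$ and $(\log n/n)^{1/4}$, the two choices discussed in [4].

We call $f$ *non-sparse* if $\inf_{|J|\le k}e(J)>0$ for every $k$. In that case $k_n^*\to\infty$. A sample size $n$ is a *jump time* of $f$ if $k_n^*>k_{n-1}^*$.

A *selector* is a sequence of possibly randomized sets $\hat I_n$ computed from the data. For an integer $d\ge0$ let
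$$\mathcal S_n(d)=\{\hat I_n\text{ is adequate and }|\hat I_n|\le k_n^*+d\}.$$
The event $\{\hat I_n=I_n^*\}$ is contained in $\mathcal S_n(0)$, so our lower bounds apply in particular to the target of [4].

## 2. Selection via estimated approximation errors

We first describe the selector used in the positive results. It is meant for orthonormal dictionaries bounded by $L$. Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$, and let $\hat\theta_j^{(a)}$ be the average of $Y_if_j(X_i)$ over subsample $a$. Define
$$\hat\tau=4L\Big(\frac1m\sum_{i\le m}Y_i^2\Big)^{1/2}\sqrt{\frac{\log(Mn)}m},\qquad T=\{j\le M:|\hat\theta_j^{(1)}|>\hat\tau\},$$
where the sum is over the first subsample. Let $J_k$ consist of the $k$ indices $j\le M$ with the largest $|\hat\theta^{(1)}_j|$, with ties broken by index. For a margin $0\le\delta_n<\rho_n^2$ put
$$\hat e_k=\sum_{j\in T\setminus J_k}\hat\theta_j^{(2)}\hat\theta_j^{(3)},\qquad \hat k=\min\{k:\hat e_k\le\rho_n^2-\delta_n\},\qquad \hat I_n=J_{\hat k}.\tag{2.1}$$
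The sets $J_k$ follow the path of soft thresholding, which is the Lasso with the Gram matrix replaced by its known expectation. The stopping point is chosen by estimating the approximation error.

### 2.1. Main results: the limits of selection

The first result makes no assumption on the dictionary.

**Theorem 2.1.** *Assume (R), and let $f\in L_2(\nu)$ be non-sparse. Under $P_s$, let $Y=sf(X)+W$ with $W\sim N(0,1)$ independent of $X$. Let $\hat k_n$ be any integer-valued estimators, possibly constructed with knowledge of $f$, and let*
$$E=\Big\{s>0:\ \liminf_{n\to\infty}P_s\big(\hat k_n=k_n^*(sf)\big)>1/2\Big\}.$$

*(a) The set $E$ has Hausdorff dimension at most $1/2$.*

*(b) There are at most countably many $s\in E$ for which the successive jump times of $sf$ satisfy $n_{i+1}=o(n_i^2)$.*

*(c) For any uniformly bounded orthonormal dictionary and $\rho_n=n^{-1/4}$, there are a bounded non-sparse $f$ and a selector such that $P_s(\hat I_n=I_n^*)\to1$ for all $s$ in a set of dimension $1/2$.*

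**Remark 2.1.** The main theorem of [4] assumes, besides boundedness and moment conditions, that $k^*r_{n,M}\to0$ and that:

- (A3) each element of the target has correlation at most $C/k^*$ in modulus with every other element of the dictionary;
- (C) the coefficients of the target exceed $Br_{n,M}$ in modulus, for some $B>0$.

Take a bounded orthonormal dictionary and $f=\sum_j2^{-j}f_j$. Every $sf$ satisfies these hypotheses with $B=\sqrt{3C_f}/2$, and its jump times satisfy $n_{i+1}=O(n_i)$. By (b), consistency fails for all but countably many $s$, for the Lasso and for any other method. So that theorem does not hold with an arbitrary $B>0$. Its proof uses a particular value of $B$ ([4], Remark 3.1).

**Remark 2.2.** A large $B$ instead excludes every fixed non-sparse $f$. Suppose that $\|f_j\|\ge c_0$ and that (A3) holds with $C<1/2$. At a jump time, the off-diagonal row sums of the absolute correlations on $I_n^*\cup I_{n-1}^*$ are at most $2C$. Some index belongs to $I_n^*\setminus I_{n-1}^*$, and the two approximations are within $\rho_n+\rho_{n-1}$ of each other. Gershgorin's theorem and (C) then give
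$$(1-2C)c_0^2B^2\le(4+o(1))C_f .$$
Neither remark concerns functions that change with $n$.

We turn to what can be achieved.

**Assumption (B1).** *The functions $f_j$ are orthonormal in $L_2(\nu)$, and $\|f_j\|_\infty\le L$ for all $j$.*

When $k_n^*\to\infty$, (A3) already forces every element that belongs to infinitely many targets to be orthogonal to all the others.

**Assumption (B2).** *The function $E(e^{|W|}|X)$ is bounded. The function $f=\sum_j\theta_jf_j$ is bounded, and $\sum_{j>M}\theta_j^2=O(1/n)$. The decreasing rearrangement of the $|\theta_j|$ satisfies $\theta_{(j)}\asymp j^{-\alpha}$.*

Here $\alpha>1/2$, and $\asymp$ means that the ratio is bounded away from zero and infinity. Let $\mathcal P_\alpha$ be the class of laws with $X\sim\nu$ that satisfy (B2), with constants that may depend on the law. Define
$$\kappa_n=\rho_n^{-2/(2\alpha-1)},\qquad \tau_n=\sqrt{\frac{\log n}n},\qquad D_n=\frac{\kappa_n^{\alpha+1}}{\sqrt n}+\kappa_n^{2\alpha}\tau_n^{2-1/\alpha}.$$
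Write $R_k=\sum_{j>k}\theta_{(j)}^2\asymp k^{1-2\alpha}$. The least error attainable with $k$ of the first $M$ functions lies between $R_k$ and $R_k+O(1/n)$. Hence $k_n^*\asymp\kappa_n$ for every law in $\mathcal P_\alpha$.

**Theorem 2.2.** *Assume (R) and (B1). Let $P\in\mathcal P_\alpha$ and let $\hat I_n$ be given by (2.1).*

*(a) Let $d_n$ be positive integers with $D_n=o(d_n)$ and $d_n=o(\kappa_n)$, and take $\delta_n=\sqrt{D_nd_n}\,\kappa_n^{-2\alpha}$. Then $P(\mathcal S_n(d_n))\to1$.*

*(b) Let $D_n\to0$ and take $\delta_n=0$. Then $P(\mathcal S_n(0))\to1$ along a set of sample sizes of density one, which depends on $P$. If also $\theta_{(j)}-\theta_{(j+1)}\ge cj^{-\alpha-1}$ for some $c>0$ and all $j$, then $P(\hat I_n=I_n^*)\to1$ along the same set.*

The selector in (b) does not use $\alpha$. The smallest coefficient of the target has order $\rho_n/\sqrt{k_n^*}$, so condition (C) fails here for every $B$.

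**Theorem 2.3.** *Assume (R), (B1) and $\gamma\ge7/(2\alpha-1)$. If $\alpha\le1$, assume also that the dictionary is the trigonometric system on $[0,1]$, in its usual order, with $\nu$ uniform. Let $d_n=o(\kappa_n)$ be nondecreasing positive integers with $\limsup D_n/d_n>0$. Then for every selector and every $\varepsilon>0$ there is a single law $P\in\mathcal P_\alpha$ such that*
$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}P(\mathcal S_n(d_n))\le\varepsilon .$$

The noise level of this law depends on $\varepsilon$. Taking $d_n=1$ in the last two theorems gives the critical size.

**Corollary 2.4.** *Under the assumptions of Theorem 2.3 on the radii and the dictionary, let*
$$K_n=\begin{cases}n^{1/(2\alpha+2)},&\alpha>1,\\ (n/\log n)^{(2\alpha-1)/(4\alpha^2)},&1/2<\alpha\le1.\end{cases}$$
*The following are equivalent.*

1. *$\kappa_n=o(K_n)$.*
2. *Some selector has $P(\mathcal S_n(1))\to1$ for every $P\in\mathcal P_\alpha$.*
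3. *Some selector has, for every $P\in\mathcal P_\alpha$, $P(\mathcal S_n(0))\to1$ along a set of density one.*

**Remark 2.3.** The order of $K_n$ is largest at $\alpha=1$, where $K_n=(n/\log n)^{1/4}$. At the nonparametric radius $(\log n/n)^{1/4}$ of [4], the three statements hold exactly when $\alpha\ge2$. At the radius $(\log n/n)^{1/2}$ they hold for no $\alpha$. There $D_n/\kappa_n\to\infty$, so no nondecreasing number $o(k_n^*)$ of spare terms suffices.

### 2.2. Proof of Theorem 2.1

The set $E$ is the union, over positive integers $q$, of
$$E_q=\{0<s\le q:\ P_s(\hat k_n=k_n^*(sf))\ge1/2+1/q\ \text{ for all }n\ge q\}.$$
Parts (a) and (b) follow from the presence of wide gaps in these sets.

**Proposition 2.5.** *For each $q$ there are $a,A>0$ with the following property. If $s\in E_q$ and $n$ is a sufficiently large jump time of $sf$, then no $s'\in E_q$ satisfies $A/n\le|s-s'|<a/\sqrt n$.*

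*Proof.* Let $s,s'\in E_q$ and $l\ge q$, and suppose that $k_l^*(sf)\ne k_l^*(s'f)$. The two laws of $l$ observations are then at total variation distance at least $2/q$. By Pinsker's inequality this distance is at most $\sqrt l\,|s-s'|\|f\|/2$. Thus
$$|s-s'|\ge a/\sqrt l,\qquad a=4/(q\|f\|).\tag{2.2}$$

By (R), $\rho_{n-1}/\rho_n\le1+c/n$ for some $c$. Put $A=qc$ and suppose that $|s-s'|\ge A/n$.

If $s'<s$, then $s'\le s\rho_n/\rho_{n-1}$. Every set adequate for $sf$ at time $n-1$ is therefore adequate for $s'f$ at time $n$, and
$$k_n^*(s'f)\le k_{n-1}^*(sf)<k_n^*(sf).$$
If $s'>s$, then $s\le s'\rho_n/\rho_{n-1}$, and in the same way
$$k_{n-1}^*(s'f)\ge k_n^*(sf)>k_{n-1}^*(sf).$$
Apply (2.2) with $l=n$ in the first case and $l=n-1$ in the second. □

For $s\in E_q$, the numbers $k_n^*(sf)$, $n\ge q$, are finite and tend to infinity. So $sf$ has infinitely many jump times.

*Part (a).* Fix a large $N$, and choose a jump time $n(s)\ge N$ for each $s\in E_q$. Consider the intervals with centers $s$ and radii $a/(6\sqrt{n(s)})$. By Vitali's covering lemma, there is a disjoint subfamily, with centers $s_i$, whose fivefold enlargements cover $E_q$. Disjointness bounds $\sum_in(s_i)^{-1/2}$ independently of $N$.

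By Proposition 2.5, the intervals with centers $s_i$ and radii $A/n(s_i)$ still cover $E_q$. The square roots of their lengths have bounded sum. Letting $N\to\infty$ shows that $E_q$ has finite $1/2$-dimensional Hausdorff measure.

*Part (b).* If $n_{i+1}=o(n_i^2)$, consecutive intervals $[A/n_i,a/\sqrt{n_i})$ eventually overlap. Hence $s$ is isolated in every $E_q$ that contains it. A subset of the line has at most countably many isolated points.

*Part (c).* Let $p_k=(k+3)!$ and $N_k=2^{p_k}$ for $k\ge0$. Define decreasing positive coefficients by $\sum_{j>k}\theta_j^2=N_k^{-1/2}$. They are summable, so $f=\sum\theta_jf_j$ is bounded. With $u=s^{-4}\in[1,2]$, we have for large $n$
$$k_n^*(sf)=\min\{k:n\le\lfloor N_ku\rfloor\},\qquad I_n^*=\{1,\dots,k_n^*\}.$$

Let $U$ be the set of $u\in[1,2)$ whose binary digits vanish at all positions in $\bigcup_k(p_k/2-k,\,p_k]$. The dimension of such a set is the lower density of the unrestricted positions ([3], Chapter 1), which is $1/2$. For $u\in U$, the integer $\lfloor N_ku\rfloor$ is a multiple of $2^k\sqrt{N_k}$.

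The first empirical coefficient gives a $\sqrt n$-consistent estimate $\hat u\in[1,2]$. Let $\hat N_k\in[N_k,2N_k]$ be the multiple of $2^k\sqrt{N_k}$ nearest to $N_k\hat u$. Select the first $\min\{k:n\le\hat N_k\}$ indices.

The comparisons of $n$ with $\hat N_k$ and with $\lfloor N_ku\rfloor$ can differ only if $N_k<n\le2N_k$. This holds for at most one $k$. For that $k$ we have $N_k|\hat u-u|=O_P(\sqrt{N_k})$, so $\hat N_k=\lfloor N_ku\rfloor$ with probability tending to one. The map $u\mapsto s$ is bi-Lipschitz and preserves dimension. □

### 2.3. Proof of Theorem 2.2

Put $w_n=\kappa_n^{-2\alpha}=\rho_n^2/\kappa_n$, the order of one squared coefficient at the edge of the target. In both parts $D_n=o(\kappa_n)$. The second term of $D_n/\kappa_n$ equals $(\kappa_n^\alpha\tau_n)^{2-1/\alpha}$, so $\tau_n=o(\kappa_n^{-\alpha})$.

Let $I_k$ index $k$ largest coefficients. Coefficients beyond $M$ are $O(n^{-1/2})$. Hence $I_k\subseteq\{1,\dots,M\}$ when $k=O(\kappa_n)$ and $n$ is large, and $k_n^*=\min\{k:R_k\le\rho_n^2\}$.

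**Proposition 2.6.** *Suppose that $D_n=o(\kappa_n)$, and let $k\asymp\kappa_n$ be deterministic. Then $\hat e_0\ge\dots\ge\hat e_k$ with probability tending to one, and*
$$e(J_k)-R_k=O_P(D_nw_n),\qquad \hat e_k-R_k=O_P(D_nw_n).$$

*Proof.* We work on the event of Lemma A.1 in the Appendix. On it, all empirical coefficients have error at most $x_n\asymp\tau_n$, and
$$\{j\le M:|\theta_j|>4x_n\}\subseteq T\subseteq\{j:|\theta_j|>x_n\}.$$
By (B2),
$$|T|=O(\tau_n^{-1/\alpha}),\qquad\sum_{j\notin T}\theta_j^2=O(\tau_n^{2-1/\alpha}).\tag{2.3}$$

Let $t=\theta_{(k)}$, so that $x_n=o(t)$. Then $I_k\subseteq T$, and consequently $J_k\subseteq T$. Every $j\in J_k$ has $|\theta_j|\ge t-2x_n\ge t/2$. Thus $\hat\theta_j^{(2)}\hat\theta_j^{(3)}>0$ on $J_k$, which gives the monotonicity.

Let $z_j=\hat\theta_j^{(1)}-\theta_j$. Match the indices $i\in I_k\setminus J_k$ one to one with the indices $j\in J_k\setminus I_k$. For each matched pair,
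$$0\le|\theta_i|-|\theta_j|\le|z_i|+|z_j|\le2x_n,\qquad|\theta_j|\le t .$$
Since $E|z_j|=O(n^{-1/2})$ uniformly in $j$,
$$0\le e(J_k)-R_k\le3t\sum_{j:\,|\theta_j|\ge t/2}|z_j|=O_P(\kappa_n^{1-\alpha}n^{-1/2}).\tag{2.4}$$

The bounds (2.3) and (2.4) involve only the first subsample. Condition on that subsample, and let $S=T\setminus J_k$. By orthonormality, the covariance matrix $\Gamma$ of $(Yf_j(X))_{j\in S}$ has operator norm at most $\|E(Y^2|X)\|_\infty$. The conditional mean of $\hat e_k$ is $e(J_k)-\sum_{j\notin T}\theta_j^2$. Its conditional variance is
$$\frac{2\theta_S'\Gamma\theta_S}m+\frac{\operatorname{tr}\Gamma^2}{m^2}=O_P\Big(\frac{\kappa_n^{1-2\alpha}}n+\frac{\tau_n^{-1/\alpha}}{n^2}\Big).$$
Since $D_nw_n=\kappa_n^{1-\alpha}n^{-1/2}+\tau_n^{2-1/\alpha}$, the result follows. □

*Part (a).* We have $D_nw_n=o(\delta_n)$, $\delta_n=o(d_nw_n)$ and $\delta_n=o(\rho_n^2)$. Put
$$k_-=\min\{k:R_k\le\rho_n^2-\delta_n/2\},\qquad k_+=k_n^*+d_n .$$
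Both are of order $\kappa_n$. For some $c>0$ and large $n$,
$$R_{k_+}\le\rho_n^2-cd_nw_n\le\rho_n^2-2\delta_n.$$
By Proposition 2.6, with probability tending to one,
$$\hat e_{k_+}\le\rho_n^2-\delta_n<\min_{k<k_-}\hat e_k,\qquad e(J_{k_-})\le\rho_n^2 .$$
Then $k_-\le\hat k\le k_+$, and $\hat I_n\supseteq J_{k_-}$ is adequate.

*Part (b).* Let $\eta_n=\sup_{i\ge n}\sqrt{D_i}$. Call $n$ good if $|R_k-\rho_n^2|>\eta_nw_n$ for both $k=k_n^*-1$ and $k=k_n^*$. Along the good $n$, Proposition 2.6 shows that $\hat k=k_n^*$ and $e(\hat I_n)\le\rho_n^2$ with probability tending to one.

For $n\in(N,2N]$, only $O(\kappa_N)$ values of $k$ occur. By (R), consecutive values of $\rho_n^2$ in this range differ by at least a constant multiple of $\rho_N^2/N$. Each $k$ therefore spoils at most $1+O(\eta_NN/\kappa_N)$ sample sizes. The total is $O(\kappa_N+\eta_NN)=o(N)$, so the good $n$ have density one.

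Finally, assume the spacing condition and let $k=k_n^*$. As shown above, with probability tending to one only coefficients of rank $i=O(k)$ can enter $J_k$. For these ranks, the distance from $\theta_{(i)}$ to $(\theta_{(k)}+\theta_{(k+1)})/2$ is at least $c'|i-k-1/2|\kappa_n^{-\alpha-1}$. By Chebyshev's inequality, the probability that any of their empirical moduli reaches this midpoint is
$$O\Big(\frac{\kappa_n^{2\alpha+2}}n\sum_i\frac1{(i-k-1/2)^2}\Big)=O(D_n^2).$$
Hence $P(J_k=I_k)\to1$. □

### 2.4. Proof of Theorem 2.3

Fix $\varepsilon\in(0,1)$. We construct a prior $\Pi$ on $\mathcal P_\alpha$ and an infinite set $\mathcal N$ such that
$$\int P(\mathcal S_n(d_N))\,\Pi(dP)\le\varepsilon\qquad\text{for large }N\in\mathcal N\text{ and }\varepsilon N<n\le N.\tag{2.5}$$
Since $d_n\le d_N$, Fatou's lemma then gives the theorem with $2\varepsilon$ in place of $\varepsilon$.

By (R), in this range of $n$ we have $\rho_N^2\le\rho_n^2\le Q\rho_N^2$ for some $Q=Q(\varepsilon)\ge1$. Also $\kappa_N^7=o(M)$, because $\kappa_N=o(N^{1/(2\alpha-1)})$. Below, $\sigma$ is a noise level to be chosen large. Constants may depend on $\varepsilon$ but not on $\sigma$.

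By hypothesis, one of the two terms of $D_N$ is at least $c_1d_N$ infinitely often, for some $c_1>0$. We treat the two possibilities separately. The first term comes from near ties at the edge of the target.

**Proposition 2.7.** *If $\kappa_N^{\alpha+1}N^{-1/2}\ge c_1d_N$ infinitely often, then (2.5) holds for a prior under which the errors are $N(0,\sigma^2)$, with one fixed $\sigma$.*

*Proof.* Let $a_j=j^{-2\alpha}$ and $A_k=\sum_{j>k}a_j$. For each large $N$ as in the hypothesis, choose even integers $p<p'$, both of order $\kappa_N$, with
$$A_p\ge2Q\rho_N^2,\qquad A_{p'}\le\rho_N^2/2 .$$
The ratio $p'/p$ is then bounded away from one. Let $\bar a$ be the average of $a_j$ over the block $(p,p']$, and put
$$\ell_0=\rho_N^2/(4\bar a)\asymp\kappa_N,\qquad h=4d_N/\ell_0\to0 .$$
Choose $\mathcal N$ so that the blocks are disjoint and, in each block, $\ell_0\ge1$ and $a_{p'}\le\bar a(1\pm h)\le a_{p+1}$.

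Outside the blocks set $\theta_j^2=a_j$. Inside a block set $\theta_j^2=\bar a(1+h\xi_j)$. Here the block is split into pairs, and on each pair $\xi$ independently equals $(1,-1)$ or $(-1,1)$ with equal probabilities. Give all coefficients independent random signs. The function $f$ is almost surely bounded, by absolute convergence if $\alpha>1$ and by (A.1) applied to dyadic blocks otherwise. So the prior is carried by $\mathcal P_\alpha$.

Fix $N$ and $n$, and write $\xi(J)=\sum_{j\in J\cap(p,p']}\xi_j$. Each block keeps its total energy, so $R_p=A_p$ and $R_{p'}=A_{p'}$. Comparing each $\theta_j^2$ with $\bar a$ gives, for every $J$,
$$e(J)+\bar a|J|\ge A_{p'}+\bar ap'-\bar ah\,\xi(J),\tag{2.6}$$
with equality if $\{1,\dots,p\}\subseteq J\subseteq\{1,\dots,p'\}$.

Let $J^\circ$ index $k_n^*-1$ largest coefficients. Since $p<k_n^*\le p'$, it gives equality in (2.6). It contains $\ell=k_n^*-1-p$ elements of the block. Squared coefficients in the block are at most $2\bar a$, so
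$$2\bar a(\ell+1)\ge A_p-\rho_n^2\ge\rho_N^2,\qquad 2\bar a(p'-p-\ell)\ge\rho_n^2-A_{p'}\ge\rho_N^2/2 .$$
Therefore $\xi(J^\circ)=\min(\ell,p'-p-\ell)\ge\ell_0$.

On $\mathcal S_n(d_N)$ we have $e(\hat I_n)\le e(J^\circ)$ and $|\hat I_n|\le|J^\circ|+d_N+1$. By (2.6),
$$\xi(\hat I_n)\ge\ell_0-(d_N+1)/h\ge\ell_0/2.\tag{2.7}$$

Condition on all prior variables except the $\xi_j$ of this block. Let $\mathbb P$ be the joint law of $\xi$ and the data. Let $\mathbb Q$ be the joint law when the data are generated with $h=0$ in this block.

Under $\mathbb Q$, the selector is independent of $\xi$. Given $\hat I_n$, the variable $\xi(\hat I_n)$ is then a sum of $O(\kappa_N)$ independent signs. By Hoeffding's inequality, (2.7) has $\mathbb Q$-probability at most $e^{-c\kappa_N}$. On the other hand, $|\sqrt{1\pm h}-1|\le h$ gives
$$\mathrm{KL}(\mathbb P,\mathbb Q)\le\frac{N(p'-p)\bar ah^2}{2\sigma^2}=O\Big(\frac{\kappa_N}{\sigma^2}\cdot\frac{Nd_N^2}{\kappa_N^{2\alpha+2}}\Big)=O(\kappa_N/\sigma^2).$$
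By (A.2), the event (2.7) has $\mathbb P$-probability $O(\sigma^{-2})+o(1)$. A large $\sigma$ gives (2.5). □

The second term comes from coefficients that cannot be detected but still use up part of the radius.

**Proposition 2.8.** *If $\kappa_N^{2\alpha}\tau_N^{2-1/\alpha}\ge c_1d_N$ for all $N$ in an infinite set $\mathcal N$, then (2.5) holds for a prior under which $Y\in\{-\sigma,\sigma\}$, with one fixed $\sigma$.*

*Proof.* Let $U_j$ be uniform on $C_j=\{j^7,\dots,(j+1)^7-1\}$ and let $\zeta_j$ be a random sign, all independently. For $b=1,2,4,\dots$, let $\pi_b$ be the law of
$$g_b=\sum_{b\le j<2b}\zeta_j\,j^{-\alpha}f_{U_j}.$$
There are numbers $\beta_b$ with $\sum_b\beta_b<\infty$ such that $\pi_b(\|g_b\|_\infty\le\beta_b)$ is positive and tends to one. If $\alpha>1$, take $\beta_b=Lb^{1-\alpha}$. Otherwise take a large multiple of $b^{1/2-\alpha}\log(2b)$, and use (A.1) with Markov's inequality. Let $\pi_b'$ be $\pi_b$ conditioned on $\|g_b\|_\infty\le\beta_b$.

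Draw $g_b\sim\pi_b'$ and $v_b$ uniform on $[1/2,1]$, all independently. For $\sigma\ge2\sum_b\beta_b$ define
$$f=\sum_b\sqrt{v_b}\,g_b,\qquad P_f(Y=\pm\sigma|X)=\tfrac12\big(1\pm f(X)/\sigma\big).$$
Then $j^{-\alpha}/\sqrt2\le\theta_{(j)}\le j^{-\alpha}$, and $\sum_{i>M}\theta_i^2=O(M^{-(2\alpha-1)/7})=O(1/n)$. Thus $P_f\in\mathcal P_\alpha$.

In the range of $n$ considered, $c_2\kappa_N\le k_n^*\le c_3\kappa_N$ with deterministic constants. The $k$ largest coefficients come from terms with $j\le2k$, and they lie in the dictionary when $k\le2c_3\kappa_N$.

Let $b$ be the least power of two with $b>4c_3\kappa_N$ and $Nb^{-2\alpha}\le\sigma^2\log b$. For large $N$ we have $b=O(\max\{\kappa_N,(\sigma\tau_N)^{-1/\alpha}\})$. Hence
$$H:=\sum_{b\le j<2b}j^{-2\alpha}\ge c\min\{\kappa_N^{1-2\alpha},(\sigma\tau_N)^{2-1/\alpha}\}.$$

Condition on all the other blocks, and let $\bar f$ be their sum. For $k\le2c_3\kappa_N$, block $b$ contributes none of the $k$ largest coefficients. Therefore $R_k(f)=R_k(\bar f)+v_bH$.

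On $\mathcal S_n(d_N)$, the size $k=|\hat I_n|$ lies in $[c_2\kappa_N,2c_3\kappa_N]$, and
$$R_k(\bar f)+v_bH\le\rho_n^2<R_{k-d_N-1}(\bar f)+v_bH .$$
So $v_b$ lies in an interval determined by $k$ and $\bar f$, whose length is
$$O(d_N\kappa_N^{-2\alpha}/H)=O\big(d_N/\kappa_N+\sigma^{-(2-1/\alpha)}\big).$$

If the data had law $P_{\bar f}^n$, they would be independent of $v_b$, and this event would have probability at most twice that length. By Lemma A.2, the actual law of the data given $v_b$ and $\bar f$ is within $o(1)$ of $P_{\bar f}^n$ in total variation. A large $\sigma$ gives (2.5). □

This completes the proof of Theorem 2.3.

**Remark 2.4.** The change at $\alpha=1$ in Corollary 2.4 is caused by the unknown error variance. Suppose that $\alpha\le1$, that $EW^2$ is known, and that $\kappa_n=o(n^{1/(2\alpha+2)})$. Replace $\hat e_k$ by
$$\frac1n\sum_iY_i^2-EW^2-\sum_{j\in J_k}\hat\theta_j^{(2)}\hat\theta_j^{(3)} .$$
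By the variance formula in Proposition 2.6, this estimates $e(J_k)$ with error $O_P(n^{-1/2})$, which is within the bound (2.4). The proof of Theorem 2.2 then applies with only the first term of $D_n$. Together with Proposition 2.7, this shows that the critical size becomes $n^{1/(2\alpha+2)}$.

## Appendix

We use two classical inequalities. The Salem–Zygmund inequality ([14], Chapter 6) states that, for the trigonometric system, real numbers $a_j$ and independent random signs $\zeta_j$,
$$E\Big\|\sum_{j\le l}\zeta_ja_jf_j\Big\|_\infty\le K\Big(\log(l+1)\sum_{j\le l}a_j^2\Big)^{1/2},\tag{A.1}$$
where $K$ is an absolute constant. Fano's inequality states that, for probability measures $\mathbb P,\mathbb Q$ and any event $A$,
$$\mathbb P(A)\log(1/\mathbb Q(A))\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2.\tag{A.2}$$

**Lemma A.1.** *Assume (B1) and (B2), and let $x_n=(3L^2EY^2\log(Mn)/m)^{1/2}$. With probability tending to one,*
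$$\max_{a\le3,\ j\le M}|\hat\theta_j^{(a)}-\theta_j|\le x_n\qquad\text{and}\qquad2x_n\le\hat\tau\le3x_n .$$

*Proof.* The centered variable $Z=Yf_j(X)-\theta_j$ has variance at most $V=L^2EY^2$, and $|Z|\le L(|Y|+E|Y|)$. Hence $\log Ee^{\lambda Z}\le V\lambda^2/2+O(|\lambda|^3)$ as $\lambda\to0$, uniformly in $j$. Chernoff's bound with $\lambda=\pm x_n/V$ gives
$$P(|\hat\theta_j^{(a)}-\theta_j|>x_n)=O((Mn)^{-3/2}),$$
and a union bound proves the first claim. By the law of large numbers, $\hat\tau/x_n\to4/\sqrt3\in(2,3)$ in probability. □

**Lemma A.2.** *In the notation of Proposition 2.8, suppose that $\|\bar f\|_\infty+\beta_b\le\sigma/2$, $0\le v\le1$ and $nb^{-2\alpha}\le\sigma^2\log b$. Then the total variation distance between $\int P^n_{\bar f+\sqrt vg}\,\pi_b'(dg)$ and $P_{\bar f}^n$ tends to zero as $b\to\infty$, uniformly in $\bar f$, $v$ and $n$.*

*Proof.* For $u,u'\in\bigcup_{b\le j<2b}C_j$ let
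$$G_{uu'}=v\int\frac{f_uf_{u'}}{1-\bar f^2/\sigma^2}\,d\nu .$$
By orthonormality, $G$ has operator norm at most $2$. Let $\mathcal L_g$ be the likelihood ratio of $P^n_{\bar f+\sqrt vg}$ to $P^n_{\bar f}$. If $g$ and $\tilde g$ have coefficient vectors $\theta$ and $\tilde\theta$, summing over the two values of $Y$ gives
$$E_{\bar f}\,\mathcal L_g\mathcal L_{\tilde g}=(1+\sigma^{-2}\theta'G\tilde\theta)^n\le\exp(n\sigma^{-2}\theta'G\tilde\theta).\tag{A.3}$$

Call $g$ *regular* if $\|g\|_\infty\le\beta_b$ and $\sum_j|G_{uU_j}|\le3$ for every $u$. A row of $G$ has Euclidean norm at most $2$, so at most $4b^2$ of its entries exceed $1/b$ in modulus. Since $|C_j|\ge b^6$, the probability that two of the $U_j$ select such entries is at most $(4b^{-4})^2$. If at most one does, the sum for that row is at most $3$.

There are at most $(2b)^7$ rows. Hence the $\pi_b$-probability $q_b$ of being regular tends to one. We may therefore replace $\pi_b'$ by $\pi_b''$, the law $\pi_b$ conditioned on regularity, at a cost of $o(1)$ in total variation.

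Fix a regular $\tilde g$ and put $z=n\sigma^{-2}b^{-\alpha}G\tilde\theta$. Then
$$\max_u|z_u|\le3\log b,\qquad\sum_uz_u^2\le4b\log^2b .$$
Using independence under $\pi_b$ and the inequality $\cosh x-1\le x^2e^{|x|}/2$, we obtain
$$\int e^{n\sigma^{-2}\theta'G\tilde\theta}\,\pi_b(dg)\le\prod_{b\le j<2b}\frac1{|C_j|}\sum_{u\in C_j}\cosh z_u\le\exp\Big(b^{-6}\sum_u(\cosh z_u-1)\Big)\le\exp\Big(\frac{2\log^2b}{b^2}\Big).$$
Since $\pi_b''\le\pi_b/q_b$, (A.3) bounds the $\chi^2$ divergence of the $\pi_b''$-mixture from $P_{\bar f}^n$ by
$$q_b^{-1}\exp(2b^{-2}\log^2b)-1\to0 .\qquad\square$$
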